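# The Price of Minimalism in Model-based RL: Tight Horizon Dependence in Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic or pessimistic planning over a likelihood-ratio version space has horizon-free and second-order guarantees (Wang et al., 2024a). The scheme has one parameter, the likelihood threshold. We ask what it achieves in tabular MDPs when this threshold is chosen as well as possible, and we find that the answer depends polynomially on the horizon.

Consider $S$ states, $A$ actions, horizon $H$ and a polynomially large number $K$ of episodes. Online, for $\log S\lesssim H\lesssim\min\{S,A\}$, the best attainable worst-case regret is $\widetilde\Theta(S\sqrt{AHK})$, although the minimax regret is $\widetilde\Theta(\sqrt{SAK})$. The lower bound holds on a single MDP for every adaptive threshold rule, even one that knows the true model. It therefore also covers reward-biased maximum likelihood. Offline, with coverage $C$ and $H\lesssim S$, the best attainable performance gap is $\widetilde\Theta(\sqrt{SHC/K})$, already with three actions. The matching upper bounds are second-order and replace the factor $S^2A$ in the known guarantees by $S\min\{H,SA\}$. They use a version space that need not contain the true model.

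## 1 Introduction

Many provably efficient model-based Reinforcement Learning (RL) algorithms share one design. They compute the maximum likelihood estimate (MLE), keep every model whose log-likelihood is within a threshold $\beta$ of it, and plan with the most or least favorable model that remains (Uehara and Sun, 2021; Liu et al., 2023a). The design uses no structure of the model class.

Wang et al. (2024a) proved that the online version, O-MBRL, and the offline version, CPPO-LR, satisfy nearly horizon-free and second-order bounds. Their assumptions are time-homogeneous transitions and returns in $[0,1]$. For tabular MDPs, the leading term of their regret bound is $\widetilde O(S^{3/2}A\sqrt K)$ in the worst case. This has no polynomial factor of $H$, but it exceeds the minimax rate by $S\sqrt A$. Such a gap leaves room for the actual regret to grow with $H$ over a long range.

We therefore ask how these algorithms perform with the best possible threshold, and whether that performance is free of the horizon. Our answer is:

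> *In tabular MDPs, planning over a single likelihood-ratio version space pays a factor $\sqrt H$ over a polynomial range of horizons, however the threshold is chosen.*

This is consistent with Wang et al. (2024a), whose bounds cap the growth. Our contributions are the following.

1. **Online.** We construct an MDP on which every threshold rule has regret $\widetilde\Omega(S\sqrt{A\min\{A,H\}K})$. Hence no tuning makes O-MBRL minimax optimal.
2. **Offline.** We construct an MDP with three actions and i.i.d. data on which all thresholds simultaneously give a performance gap $\Omega(\sqrt{SHC/K})$.
3. **Upper bounds.** A threshold $\widetilde O(S\min\{H,SA\})$ suffices in both settings. This improves the tabular guarantees of Wang et al. (2024a) whenever $H\ll SA$.

The table shows the worst-case leading terms without logarithms. The lower bounds assume $H\le S/10$.

| | Wang et al. (2024a) | Our upper bound | Our lower bound, any threshold |
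|---|---|---|---|
| O-MBRL | $S^{3/2}A\sqrt K$ | $S\sqrt{A\min\{H,SA\}K}$ | $S\sqrt{A\min\{H,A\}K}$ |
| CPPO-LR | $\sqrt{S^2AC/K}$ | $\sqrt{S\min\{H,SA\}C/K}$ | $\sqrt{SHC/K}$ |

## 2 Related Work

**Model-based RL.** The closest work is Wang et al. (2024a), which sharpens the analyses of Liu et al. (2023a) and Uehara and Sun (2021). A related family maximizes a weighted sum of value and log-likelihood (Kumar and Becker, 1982; Liu et al., 2023b). We know of no earlier lower bound in tabular MDPs that covers every tuning of these methods.

**Horizon-free bounds.** Zhang et al. (2021) obtain regret $\widetilde O(\sqrt{SAK}+S^2A)$ with a separate bonus for each state-action pair. Zhou et al. (2026) remove the remaining $\log H$ at the cost of a larger additive term. Chen (2026) shows that the minimax regret exceeds $\sqrt{SAK}$ by a slowly growing factor. That construction uses the remaining time as a context, as ours do. The tree of arms in our online instance is standard (Domingues et al., 2021).

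**The shape of confidence sets.** Osband and Van Roy (2017) argue that products of per-pair confidence sets are statistically loose. With linear function approximation, global optimism does give better bounds (Zanette et al., 2020; Neu and Pike-Burke, 2020). We show that in tabular MDPs the worst-case comparison goes the other way. Known lower bounds for optimism mostly concern instance-dependent regret (Simchowitz and Jamieson, 2019). For offline linear contextual bandits, Li et al. (2022) show that $\ell_\infty$ confidence sets dominate $\ell_2$ sets. That is the nearest precedent for our offline result, but it involves no horizon.

**Empirical likelihood.** Our upper bounds combine the duality of empirical likelihood (Owen, 2001) with the volume argument for universal portfolios (Blum and Kalai, 1999). Agrawal et al. (2021) use this combination for bandits. We apply it to the flow and Bellman equations of a policy.

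## 3 Preliminaries

**Markov Decision Processes.** An MDP has $S$ states, $A$ actions, steps $h=0,\dots,H-1$, an initial state $s_0$, a known reward $r(s,a)\ge0$ and a time-homogeneous kernel $P^\star$. We write $x=(s,a)$ and call $P_x$ a row of the kernel $P$. Policies are deterministic, Markov and may depend on the step, unless stated otherwise. The value of $\pi$ under $P$ is $V^\pi_P$. Under $P^\star$, its value is $V^\pi$, its value functions are $V^\pi_h$, its occupancy measures are $d^\pi_h$, and the variance of its return is $\mathrm{Var}_\pi$.

**Assumptions.** Each pair is either *known* or *free*. The class $\mathcal P$ contains all kernels that agree with $P^\star$ on the known pairs. Returns lie in $[0,1]$ under every model in $\mathcal P$. When $r\le1/H$, all pairs may be free. In our lower bounds, only the rows of terminal states are known, and this serves to keep returns in $[0,1]$.

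**The version space.** Each episode records $H$ transitions. Let $n_x$ be the number of transitions recorded at $x$, and let $\widehat P_x$ be their empirical distribution. Define
$$\Lambda_x(P)=n_x\,\mathrm{KL}(\widehat P_x\Vert P_x),\qquad \Lambda(P)=\sum_{x\text{ free}}\Lambda_x(P),\qquad \widehat{\mathcal P}(\beta)=\{P\in\mathcal P:\Lambda(P)\le\beta\},$$
with $\Lambda_x=0$ if $n_x=0$. Thus $\Lambda(P)$ is the log-likelihood deficit of $P$ relative to the MLE. We call $\Lambda_x(P)$ the *cost* of the row $P_x$.

**Online RL.** The learner plays $\pi^1,\dots,\pi^K$, and $\mathrm{Reg}(K)=\sum_k(V^\star-V^{\pi^k})$.

**Offline RL.** The data consist of $K$ episodes whose actions may be chosen adaptively. We use the coverage coefficient of Wang et al. (2024a), with $0/0=0$:
$$C^{\pi^*}_{\mathcal D}=\max_{h,\,P\in\mathcal P}\frac{\mathbb E_{x\sim d_h^{\pi^*}}\mathbb H^2(P_x,P^\star_x)}{\frac1K\sum_k\mathbb H^2(P_{x^k_h},P^\star_{x^k_h})}.$$
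Suppose $C^{\pi^*}_{\mathcal D}\le C$. Taking a model that differs from $P^\star$ in one row and summing over $h$ gives
$$\textstyle\sum_h d_h^{\pi^*}(x)\le Cn_x/K\quad\text{for every free }x.\tag{1}$$

**Additional notations.** We write $\mathbb H^2(p,q)=\frac12\sum(\sqrt p-\sqrt q)^2$, $\mathrm{TV}$ for total variation, and $\mathrm{kl}$ for the Bernoulli divergence. Put
$$D=S\min\{H,SA\},\qquad \iota=\log(4SAKH/\delta),\qquad\bar\beta=6D\iota .$$
The next lemma follows from known inequalities, as shown in Appendix C.

**Lemma 1.** *Let $P,Q\in\mathcal P$ and let $\pi$ be a policy. Under $(P,\pi)$, let $\sigma^2$ be the variance of the return and let $\ell=\mathbb E\min\{1,\sum_h\mathbb H^2(P_{x_h},Q_{x_h})\}$. Then $|V^\pi_P-V^\pi_Q|=O(\sigma\sqrt\ell+\ell)$.*

## 4 Online Setting

> **Algorithm 1 (O-MBRL).** In episode $k$, choose a threshold $\beta_k\in[0,\infty)$. Using all earlier data, compute
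> $$(\pi^k,P^k)\in\operatorname*{argmax}_{\pi,\;P\in\widehat{\mathcal P}(\beta_k)}V^\pi_P,$$
> and play $\pi^k$.

A *threshold rule* chooses $\beta_k$ and breaks ties. It may use the past, independent randomness, and $P^\star$ itself.

**Theorem 2 (Main theorem for the online setting).** *There is an absolute constant $c_0$ with the following property. Suppose that*
$$A\ge2,\qquad 2\log_2S\le H\le S/10,\qquad (SA)^{c_0}\le K\le2^{S^{1/12}}.$$
*Then there is an MDP, with every non-terminal pair free, on which every threshold rule satisfies*
$$\mathbb E\,\mathrm{Reg}(K)=\Omega\!\left(\frac{S\sqrt{A\min\{A,H\}K}}{\log^9K}\right).$$

A fixed threshold gives the following upper bound.

**Theorem 3.** *Let $\beta_k=\bar\beta$. For all $S,A,H,K$, with probability at least $1-\delta$,*
$$\mathrm{Reg}(K)=O\Big(\iota\sqrt{SAD\textstyle\sum_k\mathrm{Var}_{\pi^k}}+SAD\,\iota^2\Big).$$

Up to logarithms, the tabular bound of Wang et al. (2024a) is this bound with $S^2A$ in place of $D$. Taking $\delta=1/K$ gives the exact rate.

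**Corollary 4.** *In the range of Theorem 2, if $H\le A$, the worst-case expected regret of O-MBRL under the best threshold rule is $\widetilde\Theta(S\sqrt{AHK})$.*

This is $\sqrt{SH}$ times the minimax rate. It is also $\sqrt S$ times the regret of the algorithm of Zhang et al. (2021) when that algorithm ignores time-homogeneity and treats each $(h,s)$ as a separate state.

**Corollary 5 (Reward-biased MLE).** *Theorem 2 holds for every algorithm that selects $(\pi^k,P^k)$ by maximizing $V^\pi_P-\Lambda(P)/\gamma_k$, for arbitrary non-anticipating weights $\gamma_k\in(0,\infty)$.*

*Proof.* The selected pair is a valid choice in Algorithm 1 with $\beta_k=\Lambda(P^k)$. ∎

### 4.1 Proof Sketch of Theorems 2 and 3

The full proofs are in Appendix D.

The hard MDP has two branches. One is a bandit with $N\asymp SA$ arms, whose gaps cover all dyadic scales. The other presents one of $m\asymp S\min\{A,H\}$ contexts, each consisting of a state and a remaining time. In each context, a noisy action beats a safe action by $\epsilon$.

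The optimistic model must divide one likelihood budget between the branches. While the regret is at most $R$, each gap scale $\Delta$ contains an arm with $\widetilde O(R/(N\Delta))$ pulls. We deduce that a small extra budget buys value $\widetilde\Omega(N/R)$ in the bandit, whatever the threshold is.

The same budget buys only $\widetilde O(\epsilon/m)$ at a noisy action with $\epsilon^{-2}$ samples. If $\epsilon/m\ll N/R$, such an action receives almost no optimism, and it is abandoned once its samples look bad. This costs regret $\widetilde\Omega(\epsilon K)$. Balancing the two quantities gives $R\approx\sqrt{mNK}$.

For Theorem 3, optimism only requires some model in the version space on which an optimal policy behaves as it does under $P^\star$. This imposes $O(SH)$ linear equations on the kernel. A finite-sample Wilks inequality shows that they can be met at cost $\widetilde O(SH)$.

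## 5 Offline Setting

> **Algorithm 2 (CPPO-LR; Uehara and Sun, 2021).** Given $\beta\in[0,\infty)$, output
> $$\widehat\pi_\beta\in\operatorname*{argmax}_\pi\ \min_{P\in\widehat{\mathcal P}(\beta)}V^\pi_P.$$

**Theorem 6.** *Let $\beta=\bar\beta$. With probability at least $1-\delta$, every comparator with $C^{\pi^*}_{\mathcal D}\le C$ satisfies*
$$V^{\pi^*}-V^{\widehat\pi_\beta}=O\Big(\sqrt{\mathrm{Var}_{\pi^*}\,CD\iota/K}+CD\iota/K\Big).$$

**Theorem 7.** *There is an absolute constant $c_0$ with the following property. Suppose that $S\ge c_0$, $A\ge3$, $12\le H\le S/10$, $C\ge8$ and $K\ge(SC)^{c_0}$. Then there are an MDP with every non-terminal pair free, an optimal policy $\pi^*$, and a randomized behavior policy such that, with probability at least $0.9$ over $K$ i.i.d. episodes, $C^{\pi^*}_{\mathcal D}\le C$ and*
$$V^{\pi^*}-V^{\widehat\pi_\beta}=\Omega\big(\sqrt{SHC/K}\big)\quad\text{simultaneously for all }\beta\ge0.$$

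Theorem 6 is therefore tight up to logarithms throughout this range. For $A=3$ and $H\asymp S$, so is the tabular bound $\sqrt{S^2AC/K}$ of Wang et al. (2024a).

The reason is that a step-dependent policy can exploit a different coordinate of one noisy row at each step. It can thus overfit in about $SH$ directions. Any threshold large enough to reject this policy also penalizes the comparator by $\sqrt{SHC/K}$. Per-pair constraints avoid that penalty.

**Proposition 8.** *Replace the version space in Algorithm 2 by $\{P:\Lambda_x(P)\le3S\iota\text{ for all free }x\}$. Then Theorem 6 holds with $D$ replaced by $Sm^*$, where $m^*$ is the number of free pairs that $\pi^*$ visits with positive probability.*

The instance of Theorem 7 has $m^*=1$, so this change removes the factor $\sqrt H$ there. The proofs are in Appendix E.

## 6 Conclusion

We determined the best performance of O-MBRL and CPPO-LR over a polynomial range of horizons, and both rates grow as $\sqrt H$. Online, one likelihood budget is shared by decisions that need different amounts of optimism. Offline, one threshold must guard against every step-dependent policy.

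Our results have limits. For $H\gg A$, the online upper and lower bounds do not match. The lower bounds need $H\le S/10$ and large $K$, and we have not optimized their constants or logarithms. We also do not determine the offline minimax rate over all algorithms.

## A Summary of Contents in the Appendix

Appendix B shows that a small version space contains a substitute for $P^\star$ for each policy. Appendix C collects inequalities and the parts shared by our two hard instances. Appendices D and E prove the online and offline results.

## B Analysis regarding the Version Space

Give each pair an i.i.d. list of successors, and let its $i$-th visit read the $i$-th entry. This produces the correct law for any non-anticipating data collection. It therefore suffices to prove bounds for fixed counts and take a union bound over the counts.

**Lemma 9 (Finite-sample Wilks inequality).** *Fix a set $\mathcal X$ of free pairs and counts $(n_x)_{x\in\mathcal X}$ with sum $n$. Fix $d$ affine equations on the rows in $\mathcal X$. Assume that they include the equations "row $x$ sums to one" and that $P^\star$ satisfies them. With probability at least $1-\delta'$, some nonnegative solution $\widetilde P$ has*
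$$\textstyle\sum_{x\in\mathcal X}\Lambda_x(\widetilde P)\le d\log(n+1)+1+\log(1/\delta').$$

*Proof.* Assume $n\ge1$, and let $N(x,s')$ be the transition counts. Let $\widetilde P$ maximize the likelihood over the compact set of nonnegative solutions. The constraints are affine, so the KKT conditions hold. They give an array $u$ in the span $\mathcal U$ of the $d$ constraint normals such that
$$u=N/\widetilde P+\nu,\qquad\nu\ge0,\qquad\nu\widetilde P=0$$
entrywise, where $N/\widetilde P=0$ on unobserved entries.

Hence $u\ge0$ and $\langle u,P^\star\rangle=\langle u,\widetilde P\rangle=n$. On observed entries, $\widehat P/\widetilde P=u/n_x$. Taking a product over the samples $(x_i,s_i')$,
$$\exp\Big(\sum_x\Lambda_x(\widetilde P)\Big)=W(u):=\prod_{i=1}^n\frac{u(x_i,s_i')}{n_{x_i}}.$$

Let $\mathcal C$ be the set of restrictions to the support of $P^\star$ of all $v\in\mathcal U$ with $v\ge0$ and $\langle v,P^\star\rangle=n$. It is a deterministic, bounded, convex set of dimension at most $d$. For $v\in\mathcal C$, the inequality $y\le e^{y-1}$ gives
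$$\mathbb E\,W(v)=\prod_{x:\,n_x>0}\Big(\frac{\langle v_x,P^\star_x\rangle}{n_x}\Big)^{n_x}\le1.$$

Let $\mu$ be the uniform distribution on $\mathcal C$ within its affine hull. By Markov's inequality, $\int W\,d\mu\le1/\delta'$ with probability at least $1-\delta'$. The set $\frac n{n+1}u+\frac1{n+1}\mathcal C$ has $\mu$-measure at least $(n+1)^{-d}$, and $W\ge W(u)/e$ on it. Thus $W(u)\le e(n+1)^d/\delta'$. ∎

**Lemma 10.** *With probability at least $1-\delta/2$, the following hold throughout the $K$ episodes.*

1. *$\Lambda_x(P^\star)\le3S\iota$ for every free $x$.*
2. *For every policy $\pi$ there is $P^\pi\in\widehat{\mathcal P}(\bar\beta)$ under which $\pi$ has the same occupancy measures, value and return variance as under $P^\star$.*

*Proof.* For part 1, apply Lemma 9 to one row, with $S$ equations that determine it. Take $\delta'=\delta/(4SAKH)$ and a union bound over rows and counts.

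For part 2, if $H>SA$, take $P^\pi=P^\star$. Otherwise let $\mathcal X$ consist of the at most $SH$ free pairs $(s,\pi_h(s))$. Besides the row sums, impose
$$\sum_s d^\pi_h(s)P_{s,\pi_h(s)}(s')=d^\pi_{h+1}(s')\ \ \text{for all }h,s',\qquad (P-P^\star)_{s,\pi_h(s)}V^\pi_{h+1}=0\ \ \text{for all }h,s.$$
There are at most $3SH$ equations. The first family preserves the occupancy measures, and the second preserves the value functions. Together they preserve
$$\mathrm{Var}_\pi=\sum_h\Big(\mathbb E\,V^\pi_{h+1}(s_{h+1})^2-\mathbb E\big(V^\pi_h(s_h)-r(x_h)\big)^2\Big).$$

Apply Lemma 9 with a union bound over $A^{SH}$ policies and at most $(KH+1)^{SH}$ count vectors. Except with probability $\delta/4$, the cost is always at most $6SH\iota$. Choose the other free rows to have zero cost. ∎

## C Other Supporting Lemmas

### C.1 Proof of Lemma 1

We use two published facts.

- For two laws $\mathbb P,\mathbb Q$ of a finite sequence, $\mathbb H^2(\mathbb P,\mathbb Q)$ is at most an absolute constant times the $\mathbb P$-expected sum of the squared Hellinger distances between their one-step conditional laws (Foster et al., 2024).
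- For laws $f,g$ on $[0,1]$, the means differ by $O\big(\sqrt{\mathrm{Var}_f\,\mathbb H^2(f,g)}+\mathbb H^2(f,g)\big)$. This is Lemma 4.3 of Wang et al. (2024b), since triangular discrimination is at most $4\mathbb H^2$.

Let $\mathbb P,\mathbb Q$ be the trajectory laws of $\pi$ under $P,Q$. Let $\mathbb Q'$ use $Q$ at step $h$ if $\sum_{i\le h}\mathbb H^2(P_{x_i},Q_{x_i})\le1$, and use $P$ otherwise. The first fact gives $\mathbb H^2(\mathbb P,\mathbb Q')=O(\ell)$.

Let $E$ be the event that the full sum exceeds one, so $\mathbb P(E)\le\ell$. The laws $\mathbb Q$ and $\mathbb Q'$ agree outside $E$. Hence
$$\mathbb H^2(\mathbb Q,\mathbb Q')\le\mathbb Q'(E)\le2\mathbb P(E)+4\mathbb H^2(\mathbb P,\mathbb Q')=O(\ell).$$
The triangle inequality gives $\mathbb H^2(\mathbb P,\mathbb Q)=O(\ell)$. Data processing and the second fact finish the proof. ∎

### C.2 Facts about one row

Let $n_x\ge1$.

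- **(F1)** $\mathrm{TV}(P_x,\widehat P_x)\le\sqrt{\Lambda_x(P)/(2n_x)}$, by Pinsker's inequality.
- **(F2)** $n_x\mathbb H^2(P_x,Q_x)\le\Lambda_x(P)+\Lambda_x(Q)$, by $2\mathbb H^2\le\mathrm{KL}$ and the triangle inequality.
- **(F3)** $P_x$ gives the observed successors total mass at least $e^{-\Lambda_x(P)/n_x}$, by Jensen's inequality. Equality holds if only one successor was observed.
- **(F4)** Multiplying one entry by $e^{-b/n_x}$ and moving the freed mass to another entry raises the cost by at most $b$.
- **(F5)** $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

### C.3 Components of the hard instances

A *terminal* state pays a known amount once and moves to an absorbing state $\mathsf z$ of reward zero. We count $\mathsf z$ as terminal. The terminal state $\mathsf g$ pays one. Non-terminal states pay nothing, and all their rows are free. Every action not specified below is *dead*, meaning that it leads to $\mathsf z$.

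The *time left* at step $h$ is $H-1-h$. Fix $J\le H-6$ and an offset $o\in\{1,2\}$. Put $p_j=\frac14+\frac j{4J}$ for $j=1,\dots,J$.

- **Fuse.** Action 1 moves $f_j$ to $f_{j-1}$, where $f_0=\mathsf g$. With time left $t$, the optimal value of $f_j$ is $\mathbf 1\{j\le t\}$.
- **Ladder.** At $u_j$, action 1 moves to $u_{j+1}$ if $j<J$. Action 2 moves to a terminal state paying $p_j$. With time left $t\in\{1,\dots,J\}$, the optimal value of $u_1$ is $p_t$.
- **Dispatcher.** The state $w$ is entered at step 1. Its action 1 draws a uniform *slot* $t\in\{1,\dots,J\}$ and moves to $w_{H-3-o-t}$. Action 1 moves $w_i$ to $w_{i-1}$ for $i>1$. It moves $w_1$ to one of $B$ *decision states*, chosen uniformly. The decision state is reached with time left $t+o$.

Apart from the decision states, these components and $s_0$ use fewer than $4H$ states. We add unreachable states when needed to have exactly $S$.

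## D Detailed Proofs for the Online Setting

### D.1 Proof of Theorem 2

#### The instance

Let $B$ be the largest power of two that is at most $S/6$. Set $o=1$ and
$$J=\min\{A-1,H-6\},\quad m=BJ,\quad N=BA,\quad L=\lceil\log_2K\rceil+1,$$
$$n_0=\lceil KL^3/(mN)\rceil,\qquad\epsilon=n_0^{-1/2}.$$
By taking $c_0$ large, we may assume that $S$ and $L$ exceed any fixed constant and that $L^{11}\le S$. We may also assume that each polynomial in $S,A$ used below is at most $K^{0.01}$.

Action 1 at $s_0$ leads with equal probabilities to $w$ or to the root of a complete binary tree with $B$ leaves. At an internal node, actions 1 and 2 lead to the two children.

Each of the $N$ leaf-action pairs is an *arm*. An arm leads to $\mathsf g$ with probability equal to its mean, and otherwise to $\mathsf z$. For each $\Delta\in\{2^{-4},\dots,2^{-L}\}$, a *group* of $N'=\lfloor N/L\rfloor$ arms has mean $\frac12-\Delta$. The remaining arms have mean $\frac12$.

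At a decision state $s$, the *safe* action $J+1$ leads to $u_1$. Action $j\le J$ leads to $f_j$ with probability $p_j+\epsilon$, and otherwise to $\mathsf z$. We call $(s,j)$ a *risky pair*.

A *context* is a decision state together with a slot $t$. In this context, action $t$ has value $p_t+\epsilon$ and the safe action has value $p_t$. Every other action has value at most $p_t-1/(8J)$.

The construction uses fewer than $4H+3B\le S$ states. No free pair is visited twice in an episode. Every trajectory possible under a policy has probability at least $1/(8m)$.

#### A good event

Define
$$\lambda=\log(4L),\quad b_0=5\lambda,\quad\theta=L^{-7},\quad R=\theta\epsilon K/32,\quad\rho=2R/N',$$
$$n_1=\lceil K^{2/3}\rceil,\qquad n_2=\lceil n_0/L\rceil .$$
Then $\rho\ge1$, $R\le K^{0.51}$ and $n_2\ge K^{0.9}$.

We use the lists of Appendix B for arms and risky pairs. The branch at $s_0$, the slot and the decision state are drawn in advance for each episode. Let $\widehat p(n)$ denote the fraction of the first $n$ entries of a list that differ from $\mathsf z$.

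An arm of mean $p$ is *regular* if $\widehat p(n)\ge p-\sqrt{\lambda/n}$ for all $n\le K$. Hoeffding's maximal inequality on each dyadic block shows that an arm is irregular with probability at most $Le^{-\lambda}=1/4$.

A risky pair $(s,j)$ is *unlucky* if
$$\widehat p(n)<p_j-\epsilon\sqrt{b_0/2}\qquad\text{for all }n_0\le n\le n_0+n_2.\tag{2}$$
This has probability at least $\theta$. To see it, note that the entries have variance at least $3/16$. By the Berry–Esseen theorem, their centered sum at $n_0$ is at most $-(\sqrt{b_0/2}+3)\sqrt{n_0}$ with probability at least $L^{-20/3-o(1)}-O(\epsilon)\ge2\theta$. Independently, by Kolmogorov's inequality, it rises by at most $\sqrt{n_0}$ over the next $n_2$ entries with probability at least $3/4$. For large $L$, these two events imply (2).

Episode $k$ is *mature* if every free pair that $\pi^k$ can visit under $P^\star$ already has count at least $n_1$. An immature episode visits a pair of smaller count with conditional probability at least $1/(8m)$. There are at most $SAn_1$ such visits in total. So the expected number of immature episodes is at most $8mSAn_1\le K^{0.7}$.

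Hoeffding, Chernoff and Markov bounds now show that the following events hold together with probability at least $1/2$.

- **(E1)** At all times, every entry of every visited row satisfies $|\widehat P_x(s')-P^\star_x(s')|\le\sqrt{L/n_x}$.
- **(E2)** At least half of the arms in each group are regular.
- **(E3)** At least $\theta m/2$ risky pairs are unlucky.
- **(E4)** Each context is drawn in at least $K/(4m)$ episodes.
- **(E5)** Fewer than $n_2$ episodes are immature.

Let $G=\sum_{k,h}\big(V_h^\star(s^k_h)-Q_h^\star(x^k_h)\big)$. Its terms are nonnegative, and $\mathbb EG=\mathbb E\,\mathrm{Reg}(K)$. We will show that (E1)–(E5) imply $G>R$. This gives
$$\mathbb E\,\mathrm{Reg}(K)\ge R/2=\Omega\big(\sqrt{mNK}\,L^{-17/2}\big),$$
which proves the theorem.

From now on, assume (E1)–(E5), and suppose for contradiction that $G\le R$. A dead action at $s_0$, in the tree or in the dispatcher adds at least $1/4$ to $G$. Such actions are therefore taken at most $4R$ times. Similarly, the group with gap $\Delta$ receives at most $R/\Delta$ pulls. By (E2),
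$$\text{the group with gap }\Delta\text{ always contains a regular arm with count at most }\rho/\Delta.\tag{3}$$

#### The optimistic model in a mature episode

Fix a mature episode $k$. In each free row of $P^k$, move all mass on unobserved successors to $\mathsf g$, and call the result $P$. This raises no cost. It lowers no value, because $\mathsf g$ is a best state at every step. Hence $(\pi^k,P)$ is also a maximizer in Algorithm 1. Each row of $P$ is supported on its true successors and $\mathsf g$.

Since $4R<n_1$, the policy $\pi^k$ takes action 1 at $s_0$, and its path through the tree ends at an arm $a$.

**Lemma 11.** *In a mature episode:*

1. *$\beta_k\le45R$.*
2. *Under $P$, the policy $\pi^k$ enters the tree with probability at least $1/4$.*
3. *If $\pi^k$ visits a risky pair $(s,j)$ under $P^\star$, it does so only in slot $j$. Under $P$, it visits that pair with probability at most $1/m$, and its value from that context is at least $p_j$.*

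*Proof.* Action 2 at $s_0$ is dead and has count at most $4R$. By (F3), the version space contains a model in which this action has value at least $1-e^{-\beta_k/(4R)}$. Therefore $1-V^{\pi^k}_P\le e^{-\beta_k/(4R)}$.

On the other hand, $1-V^{\pi^k}_P$ is at least the $P$-probability of the path from $s_0$ through $a$ to $\mathsf z$. A deterministic transition on this path has negative log-probability $\Lambda_x(P)/n_x$. Each of the two random transitions has empirical frequency at least $1/4$, in a row of empirical entropy at most $\log2$. Its negative log-probability is thus at most $4\Lambda_x(P)/n_x+4\log2$. It follows that
$$\beta_k/(4R)\le4\beta_k/n_1+8\log2.$$
Since $n_1\ge32R$, part 1 follows.

By (F1) and (E1), every row that $\pi^k$ can use under $P^\star$ has $\mathrm{TV}(P_x,P^\star_x)\le K^{-0.07}$. By coupling, the two trajectory laws are within $K^{-0.06}$ in total variation, starting from any step and state that $\pi^k$ can reach under $P^\star$. This gives part 2.

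It also shows that every context reached under $P^\star$ is reached under $P$. Since $\pi^k$ is optimal for $P$, it is optimal for $P$ from each such context. In slot $t$, the safe action followed by the ladder has $P$-value at least $p_t$, because those rows can deviate only to $\mathsf g$. So the $P$-value of $\pi^k$ there is at least $p_t$, and its true value is at least $p_t-K^{-0.06}$. Its action must therefore be $t$ or the safe action. Finally, the probability of visiting $(s,j)$ under $P$ is at most $1/(2m)+K^{-0.06}\le1/m$. ∎

#### What an extra budget buys in the tree

For an arm $a'$ with empirical mean $\widehat p_{a'}$, define
$$I_{a'}(b)=\max\{q:\ n_{a'}\mathrm{kl}(\widehat p_{a'},q)\le b\},$$
with $I_{a'}=1$ if the arm is unvisited. By using the true rows on the path to $a'$, one can give the tree value $I_{a'}(b)$ at cost at most $b$.

Let $b$ be the total cost of the tree rows of $P$. We claim that the value of the tree under $(P,\pi^k)$ is at most $I_a(b)$. Each pair $x$ on the path to $a$ has $n_x\ge n_a$. By (F3), its row keeps the trajectory on the path with probability at least $e^{-\Lambda_x(P)/n_a}$. By (F4), multiplying the failure probability of $a$ by that factor costs at most $\Lambda_x(P)$. So all costs on the path can be moved to the arm, which proves the claim.

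**Lemma 12.** *In a mature episode,*
$$\max_{a'}I_{a'}(b+b_0)\ge I_a(b)+\frac{10^{-5}}{\rho\sqrt L}.$$

*Proof.* Put $b'=b+b_0$. By Lemma 11, $b'\le K^{0.52}$. Then (E1) and Pinsker's inequality place $\widehat p_a$, $I_a(b)$ and $I_a(b')$ in $[0.4,0.51]$. On $[\widehat p_a,I_a(b')]$,
$$\partial_q\mathrm{kl}(\widehat p_a,q)=\frac{q-\widehat p_a}{q(1-q)}\le3\sqrt{b'/n_a}.$$
Therefore $I_a(b')-I_a(b)\ge b_0/(3\sqrt{n_ab'})$. This proves the lemma if $\sqrt{n_ab'}\le10^4\rho\sqrt L$.

Otherwise, (E1) and Pinsker's inequality give
$$I_a(b)-\tfrac12\le\min\Big\{\tfrac1{32},\,2\sqrt{Lb'/n_a}\Big\}\le\min\Big\{\tfrac1{32},\,\tfrac{b'}{5000\rho}\Big\}.\tag{4}$$
Let $\Delta$ be the largest group gap that is at most $b'/(1800\rho)$. It exists because $\rho\le K^{0.52}$, and it satisfies $\Delta\ge\min\{\frac1{16},\frac{b'}{3600\rho}\}$.

Let $a'$ be the arm given by (3). We claim that $I_{a'}(b')\ge\frac12+\Delta$. This is immediate if $n_{a'}=0$ or $\widehat p_{a'}\ge\frac12+\Delta$. In the remaining case, regularity and (F5) give
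$$n_{a'}\mathrm{kl}\big(\widehat p_{a'},\tfrac12+\Delta\big)\le\tfrac{256}{63}\big(\sqrt\lambda+2\Delta\sqrt{n_{a'}}\big)^2\le4.5\lambda+180\rho\Delta\le b'.$$
Comparing with (4) finishes the proof. ∎

#### Unlucky pairs are abandoned

**Lemma 13.** *In a mature episode, $\pi^k$ does not visit an unlucky pair whose count lies in $[n_0,n_0+n_2]$.*

*Proof.* Suppose that $\pi^k$ visits such a pair $x=(s,j)$ with positive probability under $P^\star$. We first show that $\Lambda_x(P)<b_0$.

Assume otherwise. Replace $P_x$ by $(1-\alpha)P_x+\alpha\widehat P_x$, where $\alpha=b_0/\Lambda_x(P)$. By convexity, this lowers the cost by at least $b_0$. By (F1), the row moves by at most $\epsilon\sqrt{b_0/2}$ in total variation. By Lemma 11, the value falls by at most $\epsilon\sqrt{b_0/2}/m$.

Now spend the freed budget in the tree, using the arm given by Lemma 12. The two branches share no free pair. Also, $\rho\le\epsilon KL/N\le m/(\epsilon L^2)$. So the value rises by at least
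$$\frac14\cdot\frac{10^{-5}}{\rho\sqrt L}\ge\frac{10^{-5}L^{3/2}}4\cdot\frac\epsilon m.$$
For large $L$, this exceeds the loss. The new model lies in $\widehat{\mathcal P}(\beta_k)$, which contradicts the maximality of $(\pi^k,P)$.

Hence $\Lambda_x(P)<b_0$. By (F1) and (2), the $P$-value of taking $x$ is at most
$$1-P_x(\mathsf z)\le\widehat p(n_x)+\epsilon\sqrt{b_0/2}<p_j.$$
This contradicts part 3 of Lemma 11. ∎

By Lemma 13 and (E5), no unlucky pair ever has count above $n_0+n_2\le2n_0$.

By (E3) and (E4), at least $\theta K/8$ episodes draw a context whose optimal pair is unlucky. At most $4R\le\theta K/32$ of them take a dead action before reaching that context. At most $2mn_0\le4KL^3/N\le\theta K/32$ of them take the optimal action there. Each remaining episode adds at least $\epsilon$ to $G$. Thus
$$G\ge\epsilon\theta K/16=2R,$$
a contradiction. ∎

### D.2 Proof of Theorem 3

Work on the event of Lemma 10. Part 2, applied to an optimal policy, gives $V^{\pi^k}_{P^k}\ge V^\star$.

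Let $n^k_x$ be the count of $x$ before episode $k$, and let $m^k_x$ be its number of visits in that episode. Part 1 of Lemma 10 and (F2) give $n^k_x\,\mathbb H^2(P^k_x,P^\star_x)\le2\bar\beta$. Therefore
$$Y_k:=\min\Big\{1,\sum_h\mathbb H^2(P^k_{x^k_h},P^\star_{x^k_h})\Big\}\le2\bar\beta\sum_{x:\,m^k_x>0}\min\{1,m^k_x/n^k_x\},$$
where the last minimum is one if $n_x^k=0$. Using $\min\{1,y\}\le2\log(1+y)$ and telescoping, we get
$$\textstyle\sum_kY_k\le2\bar\beta SA\,(1+2\log(KH)).$$

Let $\ell_k$ be the conditional mean of $Y_k$ before episode $k$. The process $\exp\sum_{i\le k}(\ell_i/2-Y_i)$ is a supermartingale. With probability at least $1-\delta/2$, it follows that $\sum_k\ell_k\le2\sum_kY_k+2\log(2/\delta)$. On both events, $\sum_k\ell_k=O(SAD\iota^2)$.

By Lemma 1,
$$V^\star-V^{\pi^k}\le V^{\pi^k}_{P^k}-V^{\pi^k}=O\big(\sqrt{\mathrm{Var}_{\pi^k}\ell_k}+\ell_k\big).$$
Summing over $k$ and applying Cauchy–Schwarz finishes the proof. ∎

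## E Detailed Proofs for the Offline Setting

### E.1 Proofs of Theorem 6 and Proposition 8

Work on the event of Lemma 10, and write $\widehat\pi=\widehat\pi_{\bar\beta}$. Let $Q$ minimize $V^{\pi^*}_P$ over the version space. Since $P^{\widehat\pi}$ belongs to that space,
$$V^{\widehat\pi}\ge\min_{P\in\widehat{\mathcal P}(\bar\beta)}V^{\widehat\pi}_P\ge V^{\pi^*}_Q.$$

Apply Lemma 1 to $P^{\pi^*}$ and $Q$. Under $P^{\pi^*}$, the comparator has its true value, variance and occupancy measures. By (1) and (F2),
$$\ell\le\frac CK\sum_xn_x\mathbb H^2(P^{\pi^*}_x,Q_x)\le\frac{2C\bar\beta}K.$$
This proves Theorem 6.

For Proposition 8, the modified version space contains $P^\star$, by part 1 of Lemma 10. Repeat the argument with $P^\star$ in place of both substitutes, summing only over the pairs that $\pi^*$ visits. This gives $\ell\le6m^*SC\iota/K$. ∎

### E.2 Proof of Theorem 7

#### The instance

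Use the components of Appendix C.3 with $B=\lfloor S/2\rfloor$, $J=H-6$ and $o=2$. Put $\kappa=1/(8J)$.

At every decision state, actions 1 and 2 both lead to a uniform element of $\{y_1,\dots,y_J\}$. At $y_i$, action 1 leads to $u_1$. Action 2 leads to $f_i$ with probability $p_i+\kappa$, and otherwise to $\mathsf z$.

In slot $t$, the optimal value of $y_i$ is $p_t+\kappa\mathbf 1\{i=t\}$. The optimal value of $w$ is therefore
$$v=\frac1J\sum_tp_t+\frac\kappa J\in[0.25,\,0.47].$$

Set $\beta_0=BJ/256$ and $\Delta=\frac1{20}\sqrt{\beta_0C/K}$. There are three non-dead actions at $s_0$.

- Action 1 leads to $\mathsf g$ with probability $v+\Delta$, and otherwise to $\mathsf z$.
- Action 2 leads to a terminal state paying $v$.
- Action 3 leads to $w$.

The construction uses fewer than $5H+B\le S$ states. Let $\pi^*$ start with action 1. Any policy that starts differently loses at least $\Delta=\Omega(\sqrt{SHC/K})$. It therefore suffices to show that no threshold selects action 1.

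#### The data

At $s_0$, the behavior policy takes actions $1,2,3$ with probabilities $2/C$, $1/2$ and $1/2-2/C$. At a decision state, it takes action 2 with probability $K^{-1/2}$, and action 1 otherwise. At $y_i$, it chooses uniformly between actions 1 and 2. It follows the dispatcher and the fuse, and it acts optimally on the ladder.

Call the pairs $(s,2)$ at decision states *rare*. Their counts $n_{s,2}$ have a common mean $\bar n\in[\sqrt K/(4B),\sqrt K]$. Every other free pair that the behavior policy can visit has visit probability at least $1/(32SC)$. Call these pairs *common*.

Let $n^*$ and $n'$ be the counts of actions 1 and 2 at $s_0$. Let $\widehat p$ be the empirical success probability of action 1. For large $c_0$, Chernoff and Hoeffding bounds give the following with probability at least $0.95$.

- $K/C\le n^*\le3K/C$, $\ n^*\le n'$, and $|\widehat p-v-\Delta|\le2/\sqrt{n^*}$.
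- Every rare count lies in $[\bar n/2,2\bar n]$.
- Every $P\in\widehat{\mathcal P}(\beta_0)$ satisfies $\mathrm{TV}(P_x,P^\star_x)\le K^{-0.45}$ on all common pairs. This uses (F1).

In particular, $C^{\pi^*}_{\mathcal D}\le K/n^*\le C$.

For each decision state $s$, define
$$\mathcal Y_s=\{y_i:\widehat P_{s,2}(y_i)>1/J\},\qquad Z_s=\widehat P_{s,2}(\mathcal Y_s)-|\mathcal Y_s|/J.$$
So $Z_s$ is the total variation distance from $\widehat P_{s,2}$ to the uniform distribution. Given the rare counts, the $Z_s$ are independent.

A binomial variable with parameters $n\ge2$ and $p\in[1/n,1-1/n]$ has mean absolute deviation at least $\sqrt{np(1-p)/2}$ (Berend and Kontorovich, 2013). Hence $\mathbb EZ_s\ge\frac14\sqrt{J/n_{s,2}}$. Cauchy–Schwarz gives $\mathbb EZ_s^2\le J/(4n_{s,2})$. By Chebyshev's inequality, with conditional probability $1-O(1/B)$,
$$\sum_sZ_s\ge\frac B8\sqrt{J/\bar n}.\tag{5}$$
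All these events hold together with probability at least $0.9$. We assume them below.

#### Small thresholds: $\beta\le\beta_0$

Let $\widetilde\pi$ start with action 3. At decision state $s$ in slot $t$, it takes action 2 if $y_t\in\mathcal Y_s$, and action 1 otherwise. Elsewhere it acts optimally for $P^\star$.

Fix $P\in\widehat{\mathcal P}(\beta)$. By (F3), each rare row puts mass at most $2\beta_0/\bar n$ outside $\{y_1,\dots,y_J\}$. Redirecting that mass to $\mathsf z$ cannot raise the value. Then replacing all non-rare rows by the true ones changes the value of $\widetilde\pi$ by at most $HK^{-0.45}$, by coupling. In the resulting model, the value of $y_i$ in slot $t$ is $p_t+\kappa\mathbf 1\{i=t\}$. Therefore
$$V^{\widetilde\pi}_P\ge v+\frac\kappa{BJ}\sum_s\Big(P_{s,2}(\mathcal Y_s)-\frac{|\mathcal Y_s|}J\Big)-K^{-0.4}.$$

By (F1), Cauchy–Schwarz and (5), the sum is at least
$$\sum_sZ_s-\sqrt{B\beta_0/\bar n}\ge\frac B{16}\sqrt{J/\bar n}.$$
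Hence
$$V^{\widetilde\pi}_P\ge v+\frac{\kappa}{16\sqrt{J\bar n}}-K^{-0.4}\ge v+K^{-0.3}.$$
A policy starting with action 1 has pessimistic value at most $\widehat p\le v+K^{-0.4}$. So it is not selected.

#### Large thresholds: $\beta\ge\beta_0$

Let $q=\widehat p-\frac14\sqrt{\beta_0/n^*}$, which lies in $[1/8,1/2]$. By (F5), giving action 1 success probability $q$ costs at most $\beta_0$. Since $S$ and $K$ are large,
$$q\le v-\tfrac1{10}\sqrt{\beta_0/n^*}<v-\beta_0/n^*\le v\,e^{-\beta_0/n^*}.$$
By (F4), every policy starting with action 1 has pessimistic value at most
$$q\,e^{-(\beta-\beta_0)/n^*}<v\,e^{-\beta/n^*}.$$
By (F3), a policy starting with action 2 has pessimistic value at least $v\,e^{-\beta/n'}\ge v\,e^{-\beta/n^*}$. So action 1 is not selected in this case either. ∎
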